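# Portfolio games with transaction costs and many components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best growth rate $W_d^*$ of a portfolio of cash and $d$ independent copies of a risky component, when a fixed fraction $c$ of every sale is lost. A component is memoryless or is driven by its own observed finite ergodic Markov chain. Its returns have a moment of some positive order and a square integrable logarithm. We show that for large $d$ this control problem reduces to the optimal stopping of a single component. Up to a vanishing error, $W_d^*$ lies between the internal rates of return of one share whose payoff is capped at $d$ divided, and at $d$ multiplied, by a power of $\ln d$. An explicit strategy achieves the lower bound. If the returns have a moment of order greater than one and the expected price grows exponentially, then there is a critical cost. Below it $W_d^*$ converges polynomially fast, and above it we find the exact coefficient of $1/\ln d$. For fair St. Petersburg components the best growth factor per round is
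$$\frac14\left(\frac{\log_2 d}{1-\ln(1-c)}+\log_2\log_2 d\right)+O(1),$$
and the uniform constantly rebalanced portfolio is asymptotically suboptimal for every $c>0$.

## 1 Rebalanced portfolio with transaction costs

An investor divides her capital between cash and $d$ risky components, and may trade before every round. Her position is a vector $\mathbf h=(h_0,h_1,\dots,h_d)$ of nonnegative amounts, where $h_0$ is the cash. A fraction $0\le c<1$ of every sale is paid as a fee. Put
$$\kappa=1-c,\qquad \ell=\ln(1/\kappa).$$
A trade replaces $\mathbf h$ by a nonnegative vector $\mathbf h'$ such that
$$h_0'=h_0+\kappa\sum_{i=1}^d(h_i-h_i')^+-\sum_{i=1}^d(h_i'-h_i)^+. \tag{1}$$
An additional fee $c'$ on purchases is covered by taking $\kappa=(1-c)/(1+c')$ and counting cash in units of $1+c'$. During the round each $h_i'$, $i\ge1$, is multiplied by the return of component $i$. Let $S_n$ be the sum of the holdings after round $n$, starting from one unit of cash.

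A component is a sequence of returns $X_n>0$ together with states $Z_n$ in a finite set. Given the past, the law of $(X_{n+1},Z_{n+1})$ depends only on the value of $Z_n$. The chain $\{Z_n\}$ is irreducible and aperiodic, with stationary distribution $\pi$. If there is only one state, then the returns are i.i.d. and the component is called memoryless. We write $\mathbb E_z$ for expectation when $Z_0=z$. Throughout the paper we assume that, for some $0<a\le1$ and all $z$,
$$\mathbb E_z\{X_1^a\}<\infty,\qquad \mathbb E_z\{\ln^2X_1\}<\infty. \tag{2}$$

The market consists of $d$ independent copies $(X_n^{(i)},Z_n^{(i)})$ of the component, with arbitrary initial states. A strategy may use all returns and states seen so far. It *achieves* the rate $w$ if $\liminf_n n^{-1}\ln S_n\ge w$ a.s. The optimal growth rate is
$$W_d^*=\inf\Big\{w:\ \limsup_{n\to\infty}\frac1n\ln S_n\le w\ \text{ a.s. for every strategy}\Big\}.$$
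Keeping cash achieves $0$, and holding a single component achieves $\mu=\sum_z\pi(z)\mathbb E_z\{\ln X_1\}$.

For $c=0$ the optimum is the log-optimal portfolio (cf. Kelly [14] and Breiman [3]). Györfi and Kevei [8], [9] investigated it for fair St. Petersburg components,
$$\mathbb P\{X=2^{k-2}\}=2^{-k},\qquad k\ge1. \tag{3}$$
Although $\mu=0$, they found that $e^{W_d^*}\sim\frac14\log_2d$, and that the uniform portfolio is optimal for $d\ge3$. Their commission is charged on the whole stake and is already included in (3). Moving money between the components, which is the source of all the growth, is free. We ask how much of this growth remains when moving money has a price, and how it can be obtained.

For $c>0$ the whole position becomes the state of a control problem. Optimal strategies are characterized by a Bellman equation on the simplex (cf. Györfi and Vajda [10], Palczewski and Stettner [18], and, for diffusions, Akian, Sulem and Taksar [1]). Solutions are known for one risky diffusion (Taksar, Klass and Assaf [20]) and for horse races (Iyengar and Cover [11]), and there are expansions as $c\to0$ (cf. Kallsen and Muhle-Karbe [13]).

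With exponential utility, independent assets decouple exactly (Liu [15]), but this is not so for the growth rate. Emschwiller, Petit and Bouchaud [4] gave a mean-field approximation for a risk-penalized problem with linear costs. The models closest to ours are those of Marsili, Maslov and Zhang [16] and of Morita and Yoshimura [17], the latter with costs. Both treat linear redistribution rules for large $d$ by mean-field arguments and simulation. We know of no earlier sharp asymptotics of $W_d^*$ for fixed $c>0$ and $d\to\infty$.

In Section 2 we reduce the problem to the optimal stopping of one component (Theorem 1). This needs only (2), and the constants do not depend on $c$. In Section 3 we compute the growth rate for components with a moment of order greater than one (Theorem 2) and for St. Petersburg components (Theorem 3). The results are asymptotic in $d$; we do not identify the exact optimal strategy for a given $d$.

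Several ingredients have known origins. Our upper bound is a Lagrangian relaxation in the spirit of Whittle [21], and its marginal values act as shadow prices (cf. Kallsen and Muhle-Karbe [12]). The link between two-sided singular control and stopping games goes back to Taksar [19]. Concave functions of the holdings are a standard tool of stochastic portfolio theory (cf. Fernholz [6]).

## 2 Reduction to one component

### 2.1 Capped rate of return

Put $\Pi_n=X_1\cdots X_n$. Buy one unit of a component, sell it at a stopping time $\tau$, discount the proceeds at rate $r$, and cap the result at $K$. For $1<K\le\infty$, the *capped rate of return* $r(K)$ is the infimum of those $r\ge0$ for which
$$\mathbb E_z\min\{\kappa e^{-r\tau}\Pi_\tau,\,K\}\le1\quad\text{for all $z$ and all bounded stopping times $\tau$.} \tag{4}$$
This is a multiplicative relative of the index of Gittins [7], combined with the truncation that Feller [5] used for the St. Petersburg game.

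The function $r(K)$ is nondecreasing, and $r(K)\to r(\infty)$ by monotone convergence. If $r>r(K)$, then by Fatou's lemma (4) holds for every stopping time, with the expectation restricted to $\{\tau<\infty\}$.

We need two more facts. Let $m_a=\max\{1,\max_z\mathbb E_zX_1^a\}$. For $\tau\ge1$ the expectation in (4) is at most $K\sum_{n\ge1}(m_ae^{-ar})^n$, while $\tau\equiv0$ always satisfies (4). Hence
$$r(K)\le a^{-1}\ln(2m_aK). \tag{5}$$
Next, suppose that $r\ge0$ and that (4) holds with $1+\varepsilon$ on the right. Since $e^{-\varepsilon\tau}\le e^{-\varepsilon}$ for $\tau\ge1$, we get
$$r(e^{-\varepsilon}K)\le r+\varepsilon, \tag{6}$$
provided that $e^{-\varepsilon}K>1$.

### 2.2 Valuations and the upper bound

Fix $\lambda\ge1$ and $1<K<\infty$. A function $v(y,z)$ of a holding $y\ge0$ and a state $z$ is a *valuation* if $v$ is nondecreasing in $y$, $v/y$ is nonincreasing in $y$, and
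$$\min\{\kappa y,K\}\le v(y,z)\le\min\{y,K\}.$$
A valuation is continuous in $y$. Define
$$f(y,z)=\int_0^y v(u,z)\,\frac{du}{u}.$$
The function $f(\cdot,z)$ is concave, strictly increasing and unbounded, and $v\le f\le y$. The function $s\mapsto f(ye^s,z)$ is convex, with derivative $v(ye^s,z)\le K$.

Since $v(\kappa u,z)\le v(u,z')$, we have
$$f(\kappa y,z)\le f(y,z')\qquad\text{for all }z,z'. \tag{7}$$
For $u\le y$ we have $v(u,z)\le\min\{u,v(y,z)\}$, so integration gives $f\le v\,(1+\ln(y/v))$. Therefore
$$f(y,z)\le(1+\ell)\,v(y,z)\qquad\text{for }y\le K/\kappa. \tag{8}$$

Introduce the operator
$$Pv(y,z)=\mathbb E_z\{v(yX_1/\lambda,Z_1)\}.$$
The function $Pv$ has the same two monotonicity properties as $v$, and Fubini's theorem gives
$$(Pf-f)(y,z)=\int_0^y(Pv-v)(u,z)\,\frac{du}{u}. \tag{9}$$

**Proposition 1.** *If a valuation satisfies $Pv\le v$ for $y\ge1$, then*
$$W_d^*\le\ln\lambda+\frac{\rho d}{K},\qquad\text{where}\quad\rho=\max_z\int_0^1(Pv-v)^+(u,z)\,\frac{du}{u}.$$

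*Proof.* For a position $\mathbf h\ne0$ and states $z_1,\dots,z_d$, put
$$F(x)=K\ln x+\frac{h_0}{x}+\sum_{i=1}^d f(h_i/x,z_i),\qquad U=\inf_{x>0}F(x).$$
The function
$$xF'(x)=K-\frac{h_0}{x}-\sum_{i=1}^d v(h_i/x,z_i)$$
is nondecreasing and tends to $K$. It is nonpositive at $x_0=\max\{h_0,\kappa h_1,\dots,\kappa h_d\}/K$. Thus $F$ has a minimizer $x\ge x_0$, which we fix.

Take any strategy, and let $U_n$ be the value of $U$ after round $n$. From $U\ge K\ln x_0$ we get
$$U_n\ge K\ln\frac{\kappa S_n}{K(d+1)}. \tag{10}$$

Since $h_i/x\le K/\kappa$, the derivative of $f(\cdot,z_i)$ at $h_i/x$ lies in $[\kappa,1]$. By concavity and (1), every trade satisfies
$$\sum_{i=1}^d\big(f(h_i'/x,z_i)-f(h_i/x,z_i)\big)\le\frac1x\sum_{i=1}^d\big((h_i'-h_i)^+-\kappa(h_i-h_i')^+\big)=\frac{h_0-h_0'}{x}.$$
So no trade increases $F(x)$.

Let $y_i=h_i'/x$, and after the next round evaluate $F$ at $\lambda x$. As $\lambda\ge1$, this gives
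$$U_{n+1}\le U_n+K\ln\lambda+D_{n+1},$$
where
$$D_{n+1}=\sum_{i=1}^d\Big(f\big(y_iX_{n+1}^{(i)}/\lambda,Z_{n+1}^{(i)}\big)-f(y_i,z_i)\Big).$$
By (9), the conditional mean of $D_{n+1}$ given the past is at most $\rho d$. By (7) and $v\le K$,
$$|D_{n+1}|\le K\sum_{i=1}^d\big(\ell+|\ln(X_{n+1}^{(i)}/\lambda)|\big),$$
so the conditional second moments are bounded. The strong law for martingale differences yields $\limsup U_n/n\le K\ln\lambda+\rho d$ a.s., and (10) completes the proof. ∎

### 2.3 Band strategy

Suppose that we have a valuation $v$, a state $z^*$ and levels $0\le b(z)\le K/\kappa$ such that
$$\begin{gathered}
v(1,z^*)=1,\qquad b(z^*)\ge1,\\
Pv(y,z)\ge v(y,z)\ \text{ for }y\le b(z),\qquad v(y,z)\le\kappa y\ \text{ for }y>b(z).
\end{gathered} \tag{11}$$
Put $N=d\min_z\pi(z)/2$. The *scale* of a position is the unique $\Phi>0$ for which
$$\frac{h_0}{\Phi}+\sum_{i=1}^d f(h_i/\Phi,z_i)=N. \tag{12}$$
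Since $f\le y$, the capital is at least $N\Phi$.

Call a round *regular* if at least $N$ components are in state $z^*$ when it begins. Before a regular round, the *band strategy* computes $\Phi$ and takes two steps.

1. It sells the part of each holding $h_i$ that exceeds $b(z_i)\Phi$.
2. It spends all the cash on the components in state $z^*$, raising the smallest of these holdings to a common level.

Before any other round it sells everything. In the memoryless case every round is regular.

**Proposition 2.** *Assume (11), and let $\sigma>0$ satisfy*
$$P(v^2)\le\sigma Pv,\qquad P(fv)\le\sigma Pf\qquad\text{for }y\le b(z). \tag{13}$$
*The choice $\sigma=K$ is always possible. Put*
$$R=\frac{N}{(1+\ell)\sigma},\qquad G=\ell+\ln\lambda+\max_z\mathbb E_z|\ln X_1|.$$
*If $R\ge2$, then the band strategy achieves the rate*
$$\ln\lambda-\frac{4(1+\ell)}{R}-G\big(2d\,e^{-R/8}+e^{-N/4}\big).$$

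*Proof.* We follow the growth of $\Phi$. First consider the trade before a regular round. By homogeneity we may take $\Phi=1$. Let $u$ be the common level in step 2, with $u=0$ if there is no cash, and let $\Phi'$ be the scale after the trade.

Step 1 does not decrease $h_0+\sum_if(h_i,z_i)$, because the derivative of $f$ is at most $\kappa$ above $b(z)$. If $u\le1$, then step 2 leaves this quantity unchanged, because $f(y,z^*)=y$ on $[0,1]$. In this case $\Phi'\ge1$. If $u>1$, then at least $N$ components in state $z^*$ have holding at least $u$, so $\Phi'\ge u$.

In both cases $\Phi'\ge\max\{1,u\}$. Thus the trade does not decrease the scale, and the numbers $y_i=h_i'/\Phi'$ satisfy
$$y_i\le b(z_i),\qquad\sum_{i=1}^d f(y_i,z_i)=N.$$

Now consider the round itself. All expectations below are conditional on the past. Let $Y_i$ be the return of component $i$ divided by $\lambda$, and let $z_i'$ be its new state. The pairs $(Y_i,z_i')$ are independent. Write the new scale as $\lambda\Phi'e^s$, so that
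$$\sum_{i=1}^d f(y_iY_ie^{-s},z_i')=N.$$
By (7),
$$-\ell+\min_i\ln Y_i\le s\le\ell+\max_i\ln Y_i. \tag{14}$$

Put
$$f_i=f(y_i,z_i),\qquad f_i'=f(y_iY_i,z_i'),\qquad v_i'=v(y_iY_i,z_i'),$$
$$D=\sum_{i=1}^d(f_i'-f_i),\qquad B=\sum_{i=1}^dv_i',\qquad B_i=B-v_i',\qquad\beta=\mathbb EB.$$
From (11) and (8) we have $\beta\ge N/(1+\ell)=R\sigma$. The convexity of $f$ in $\ln y$ gives $N\ge\sum_if_i'-sB$, that is, $s\ge D/B$. With $\chi(x)=1/\max\{x,\beta/2\}$ it follows that
$$s\ge D\chi(B)-s^-\mathbf 1_{\{B<\beta/2\}}. \tag{15}$$
Indeed, $D/B\ge D\chi(B)$ unless $B<\beta/2$ and $D<0$, and in that case (15) follows from $s\ge-s^-$.

For the first term of (15), observe that
$$\chi(B_i)(1-2v_i'/\beta)\le\chi(B)\le\chi(B_i).$$
The variable $B_i$ is independent of $(f_i',v_i')$. Moreover, $\mathbb Ef_i'\ge f_i$ by (9) and (11), and $\beta\ge2\sigma$. Hence (13) implies
$$\mathbb E\{(f_i'-f_i)\chi(B)\}\ge\mathbb E\{\chi(B_i)\}\left(\Big(1-\frac{2\sigma}{\beta}\Big)\mathbb Ef_i'-f_i\right)\ge-\frac{4\sigma}{\beta^2}f_i.$$
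Summing over $i$, we obtain
$$\mathbb E\{D\chi(B)\}\ge-\frac{4\sigma N}{\beta^2}\ge-\frac{4(1+\ell)}{R}.$$

For the second term, (13) and the inequality $e^{-x}\le1-x+x^2/2$, $x\ge0$, give
$$\mathbb E\exp\Big(-\frac{v_j'}{2\sigma}\Big)\le\exp\Big(-\frac{3\,\mathbb Ev_j'}{8\sigma}\Big).$$
Also $\mathbb Ev_i'\le\sigma$, since $(\mathbb Ev_i')^2\le\mathbb E(v_i')^2\le\sigma\mathbb Ev_i'$. By Markov's inequality,
$$\mathbb P\{B_i<\beta/2\}\le\exp\Big(\frac{\beta}{4\sigma}-\frac{3(\beta-\sigma)}{8\sigma}\Big)\le2e^{-R/8}.$$
Using (14) and the independence of $Y_i$ and $B_i$, we get
$$\mathbb E\{s^-\mathbf 1_{\{B<\beta/2\}}\}\le\sum_{i=1}^d\mathbb E\{\ell+|\ln Y_i|\}\,\mathbb P\{B_i<\beta/2\}\le2dG\,e^{-R/8}.$$
So in a regular round $\ln\Phi$ increases by at least $\ln\lambda+s$, where
$$\mathbb Es\ge-\frac{4(1+\ell)}{R}-2dG\,e^{-R/8},$$
and $\mathbb Es^2$ is bounded by (14) and (2).

In any other round the cash after the sale is at least $\kappa N\Phi$, so $\ln\Phi$ increases by at least $-\ell\ge\ln\lambda-G$. The joint chain of the $d$ states is irreducible, since each factor is irreducible and aperiodic. Therefore the frequency of these rounds converges a.s. to the probability that a binomial $(d,\pi(z^*))$ variable is less than $N$. By Chernoff's bound this is at most $e^{-N/4}$.

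The assertion now follows from the strong law for martingale differences and from $S_n\ge N\Phi$. ∎

### 2.4 Portfolio game with many components

One construction supplies the valuations for both propositions.

**Theorem 1.** *Assume (2). There are constants $C$ and $d_0$, depending only on the law of a component, such that for all $d\ge d_0$, all $0\le c<1$ and all $t$ with $\ell+\ln d\le t\le d^{1/7}$,*
$$r(d/t^6)-\frac Ct\le W_d^*\le r(dt^2)+\frac Ct.$$
*The lower bound is achieved by a band strategy, by keeping cash, or by holding one component. In particular, $W_d^*\to r(\infty)$ for every fixed $c$.*

*Proof.* For given $\lambda\ge1$ and $K$, define
$$v_0=\min\{\kappa y,K\},\qquad v_{n+1}=\min\{y,\max\{v_0,Pv_n\}\}.$$
By induction these are valuations, and they increase with $n$. Their limit $v$ is a valuation, and
$$v=\min\{y,\max\{v_0,Pv\}\}. \tag{16}$$
Put $\Gamma=\max_zPv(1,z)$. There are two alternatives.

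Suppose that $\Gamma\le1$. For $y\ge1$ we have $Pv\le y$, so $Pv\le v$ by (16). For $y<1$ we have $Pv\le1$, and also $Pv\le m_aKy^a$, because $v\le Ky^a$. Thus
$$Pv-v\le\min\{1,m_aKy^a\}\,\mathbf 1_{\{y<1\}}. \tag{17}$$

Suppose that $\Gamma>1$. Choose $z^*$ with $Pv(1,z^*)>1$, and put
$$b(z)=\sup\{y\ge0:\ Pv(y,z)\ge\kappa y\}.$$
Then $b(z)\le K/\kappa$, $b(z^*)\ge1$ and $v(1,z^*)=1$. For $y\le b(z)$ we have $Pv\ge\kappa y\ge v_0$, so $v\le Pv$. For $y>b(z)$ we have $Pv<\kappa y$, so $v\le\kappa y$. Thus (11) holds.

To prove the upper bound, take $K=dt^2$ and $\ln\lambda>r(K)$. Let $V_0=v_0$ and $V_{n+1}=\max\{v_0,PV_n\}$, so that $v_n\le V_n$. By backward induction and (4),
$$V_n(1,z)=\sup_{\tau\le n}\mathbb E_z\min\{\kappa\lambda^{-\tau}\Pi_\tau,K\}\le1.$$
Hence $Pv_n(1,z)\le V_{n+1}(1,z)\le1$, and so $\Gamma\le1$. By (17), Proposition 1 applies with
$$\rho\le\frac{1+\ln(m_aK)}{a}\le Ct.$$
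It gives $W_d^*\le\ln\lambda+C/t$, and we let $\ln\lambda$ decrease to $r(K)$.

To prove the lower bound, take $K=2d/t^3$. We first show that, for a constant $C_1$,
$$\ln\lambda\ge\max\{0,\mu+1/t\}\ \text{ and }\ \Gamma\le1\quad\text{imply}\quad r(d/t^6)\le\ln\lambda+C_1/t. \tag{18}$$

The chain is finite and irreducible, so the Poisson equation has a solution: there is a function $\psi$ such that
$$\xi=\ln X_1-\mu+\psi(Z_1)-\psi(Z_0)$$
has mean zero from every initial state. By (2) and the inequality $e^x\le1+x+x^2e^{x^+}/2$, there is a $C_0\ge1/a$ such that $\mathbb E_ze^{s\xi}\le e^{C_0s^2}$ for $0\le s\le a/2$.

Put $Y_n=\lambda^{-n}\Pi_n$ and $s=1/(2C_0t)$. The Markov property gives
$$\mathbb E_zY_n^s\le Ce^{n(C_0s^2-s/t)}=Ce^{-n/(4C_0t^2)}.$$
Since $s\le a$ and $\ln K\le t+1$,
$$\min\{1,m_aK(t^3Y_n)^a\}\le\big((m_aK)^{1/a}t^3Y_n\big)^s\le CY_n^s.$$
For every bounded stopping time $\tau$, (17) now yields
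$$\mathbb E_zv(t^3Y_\tau,Z_\tau)=v(t^3,z)+\mathbb E_z\sum_{n<\tau}(Pv-v)(t^3Y_n,Z_n)\le t^3+C_1t^2.$$
Using $v\ge v_0$ and dividing by $t^3$, we obtain
$$\mathbb E_z\min\{\kappa Y_\tau,\,2d/t^6\}\le1+C_1/t.$$
If $d_0$ is large, then $e^{C_1/t}\le2$, and (6) proves (18).

Now choose
$$\ln\lambda=r(d/t^6)-(C_1+1)/t.$$
If $\ln\lambda<\max\{0,\mu+1/t\}$, then cash or a single component achieves $\ln\lambda-1/t$, and we are done. Otherwise (18) forces $\Gamma>1$, so (11) holds. Apply Proposition 2 with $\sigma=K$. With $\pi_*=\min_z\pi(z)$ we have
$$1+\ell\le t,\qquad R\ge\pi_*t^2/4,\qquad d\le e^t,\qquad N\ge\pi_*t^7/2,$$
and $G\le Ct$ by (5). For $d\ge d_0$ it follows that $R\ge2$ and that the band strategy achieves $\ln\lambda-C/t$.

The last assertion follows by taking $t=2\ln d$. ∎

## 3 Growth rates of portfolio games

### 3.1 Portfolio game with components of finite mean

For those $p\ge0$ for which its entries are finite, consider the matrix
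$$\big(\mathbb E_z\{X_1^p\mathbf 1_{\{Z_1=z'\}}\}\big)_{z,z'}.$$
Let $e^{\Lambda(p)}$ be its Perron root and $\varphi_p>0$ the corresponding right eigenvector, with entries summing to one.

We use the following standard facts (cf. Asmussen [2], Chapters XI and XIII). The function $\Lambda$ is convex and $\Lambda(0)=0$. Both $\Lambda$ and $\varphi_p$ are analytic in the interior of their domain. The process
$$\Pi_n^p\,e^{-n\Lambda(p)}\,\varphi_p(Z_n)/\varphi_p(Z_0) \tag{19}$$
is a martingale of mean one. Used as a density, it defines the *$p$-tilted law*. Under this law $(X_n,Z_n)$ has again the Markov structure of Section 1, and for interior $p$ the stationary mean of $\ln X_n$ is $\Lambda'(p)$.

Put
$$\omega(p)=\ln\frac{\max_z\varphi_p(z)}{\min_z\varphi_p(z)},\qquad\ell_0=\omega(1),\qquad H=\Lambda'(1)-\Lambda(1).$$
Here $\Lambda(1)$ is the growth rate of the expected price, and $H\ge0$ by convexity. The next theorem shows that $1-e^{-\ell_0}$ is a critical value of the cost.

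**Theorem 2.** *Assume (2), $\mathbb E_zX_1^{1+\delta}<\infty$ for some $\delta>0$ and all $z$, and $\Lambda(1)>0$. Let $c$ be fixed and $d\to\infty$.*

*(i) If $\ell\ge\ell_0$, then*
$$W_d^*=\Lambda(1)-\frac{H(\ell-\ell_0)}{\ln d}+O\Big(\frac{\ln\ln d}{\ln^2d}\Big).$$

*(ii) If $\ell<\ell_0$, then $\Lambda(1)<r(\infty)<\infty$, and $W_d^*=r(\infty)+O(d^{-\eta})$ for some $\eta>0$.*

*Proof.* Optional stopping of (19) gives, for bounded $\tau$,
$$\mathbb E_z(e^{-r\tau}\Pi_\tau)^p\le e^{\omega(p)}\qquad\text{if }r\ge\Lambda(p)/p. \tag{20}$$
Put $L=\ln K$. For $0<p\le1$ we have $\min\{\kappa y,K\}\le\kappa^pK^{1-p}y^p$. Hence
$$r(K)\le\max\{0,\Lambda(p)/p\}\qquad\text{if }(1-p)(L+\ell)+\omega(p)\le\ell. \tag{21}$$

Let $\tilde{\mathbb E}$ refer to the $1$-tilted law. Let $z_+$ and $z_-$ be states where $\varphi_1$ is largest and smallest, and let $T=\min\{n\ge1:Z_n=z_-\}$.

(i) By Theorem 1 with $t=\ln^2d$, it suffices to show that
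$$r(K)=\Lambda(1)-\frac{H(\ell-\ell_0)}{L}+O\Big(\frac{\ln L}{L^2}\Big). \tag{22}$$

Near $p=1$ we have $\omega(p)\le\ell_0+C|1-p|$. So for large $K$ the condition in (21) holds with
$$1-p=\frac{\ell-\ell_0}{L+\ell+C}.$$
The derivative of $\Lambda(p)/p$ at $1$ is $H$, and the upper bound in (22) follows.

For the lower bound, let $0<\varepsilon\le1$, $r=\Lambda(1)-\varepsilon$ and $Q_n=\ln\Pi_n-rn$. Under the tilted law $Q_n$ has drift $H+\varepsilon$, and $\tilde{\mathbb E}_ze^{\delta Q_1}\le C$ uniformly in $\varepsilon$. By Jensen's inequality and the Markov property,
$$\tilde{\mathbb E}_ze^{2sQ_n}\le C^{2sn/\delta}\qquad\text{for }0<2s\le\delta.$$
The time $T$ has a geometric tail. Applying the Cauchy–Schwarz inequality on each event $\{T=n\}$, we find that $\tilde{\mathbb E}_ze^{sQ_T}$ is bounded uniformly in $\varepsilon$ for a small $s>0$. Thus there is a $u=O(\ln L)$, not depending on $\varepsilon$, such that
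$$\max_z\tilde{\mathbb E}_z(Q_T-u)^+\le L^{-2}.$$

Start from $z_+$, and define
$$\nu=\min\{n:Q_n\ge L-u\},\qquad\tau=\min\{n\ge\nu:Z_n=z_-\}.$$
The drift is positive, so $\tilde{\mathbb E}\nu<\infty$. By the Poisson equation for the tilted chain, $Q_n-(H+\varepsilon)n$ differs from a martingale by a bounded term that does not depend on $\varepsilon$. Wald's identity therefore gives
$$(H+\varepsilon)\,\tilde{\mathbb E}\nu\ge L-u-C. \tag{23}$$

Let $T_n$ be the first visit to $z_-$ at or after time $n$. On $\{\nu=n\}$ we have $Q_\tau-L\le Q_{T_n}-Q_{n-1}-u$. The event $\{\nu\ge n\}$ is determined at time $n-1$, so
$$\tilde{\mathbb E}(Q_\tau-L)^+\le\sum_{n\ge1}\tilde{\mathbb E}\{\mathbf 1_{\{\nu\ge n\}}(Q_{T_n}-Q_{n-1}-u)^+\}\le L^{-2}\,\tilde{\mathbb E}\nu.$$
Changing the measure and using Jensen's inequality, we get
$$\begin{aligned}
\mathbb E_{z_+}\big\{\min\{\kappa e^{Q_\tau},K\}\mathbf 1_{\{\tau<\infty\}}\big\}
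&=e^{\ell_0}\,\tilde{\mathbb E}\big\{e^{\varepsilon\tau-Q_\tau}\min\{\kappa e^{Q_\tau},K\}\big\}\\
&\ge e^{\ell_0-\ell}\,\tilde{\mathbb E}\exp\big(\varepsilon\nu-(Q_\tau-L)^+\big)\\
&\ge\exp\big(\ell_0-\ell+(\varepsilon-L^{-2})\tilde{\mathbb E}\nu\big).
\end{aligned}$$
Take
$$\varepsilon=\frac{H(\ell-\ell_0)}{L}+\frac{C'\ln L}{L^2}$$
with $C'$ large. By (23), the last exponent is positive for large $K$. Hence $r(K)\ge\Lambda(1)-\varepsilon$, which proves (22).

(ii) The same change of measure gives
$$\mathbb E_{z_+}\{\kappa e^{-\Lambda(1)T}\Pi_T\}=e^{\ell_0-\ell}>1.$$
By monotone convergence the expectation still exceeds one at a slightly larger discount rate, so $r(\infty)>\Lambda(1)$. By optional stopping, $r(\infty)\le\ln\max_z\mathbb E_zX_1<\infty$.

Choose $1<p<1+\delta$ with $\Lambda(p)/p<r(\infty)$, and let $K$ be so large that $r(K)>\Lambda(p)/p$. For $r>r(K)$, the inequality $x\le\min\{x,K\}+K^{1-p}x^p$ together with (4) and (20) yields
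$$\mathbb E_z\{\kappa e^{-r\tau}\Pi_\tau\}\le1+e^{\omega(p)}K^{1-p}.$$
By (6) with infinite cap,
$$0\le r(\infty)-r(K)\le e^{\omega(p)}K^{1-p}.$$
It remains to apply Theorem 1 with $t=d^{1/7}$. ∎

For a memoryless component with mean $m>1$ we have $\ell_0=0$. Under the conditions of the theorem, therefore,
$$W_d^*=\ln m-\mathbb E\Big\{\frac Xm\ln\frac Xm\Big\}\frac{\ell}{\ln d}+O\Big(\frac{\ln\ln d}{\ln^2d}\Big).$$
For example, if $\ln X$ is normal with mean zero and variance $s^2>0$, then each component has zero growth, and
$$W_d^*=\frac{s^2}{2}\Big(1-\frac{\ell}{\ln d}\Big)+O\Big(\frac{\ln\ln d}{\ln^2d}\Big).$$
Without costs the distance from the limit is $O(1/d)$. A positive cost leaves the limit unchanged but makes the convergence logarithmic.

As an example with side information, let the $Z_n$ be i.i.d. signals. Given $Z_n=z$, let $X_{n+1}$ have mean $m(z)$ and be independent of $Z_{n+1}$. Then $\varphi_1$ is proportional to $m(\cdot)$, and the critical cost is $1-\min_zm(z)/\max_zm(z)$.

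### 3.2 Portfolio game with large costs

For memoryless components of finite mean, a loss in the limit requires a cost that approaches one. Theorem 1 is uniform in $c$, so it covers this regime too. The growth factors that appear are the power means between the geometric and the arithmetic mean.

**Proposition 3.** *Let the components be memoryless, with (2) and $\mathbb EX<\infty$. Let $c$ depend on $d$ so that $\ell/\ln d\to\theta\in(0,\infty)$, and put $p=1/(1+\theta)$. Then*
$$e^{W_d^*}\to\max\big\{1,(\mathbb EX^p)^{1/p}\big\}.$$

*Proof.* By Theorem 1 with $t=\ln^2d$, it suffices to show that $r(K)\to\max\{0,\Lambda(p)/p\}$ whenever $\ln K\sim\ln d$. The upper bound follows from (21) with the exponent $\ln K/(\ln K+\ell)$, which tends to $p$.

For the lower bound, fix $0\le r<\Lambda(p)/p$, if there is such an $r$. Under the $p$-tilted law, $Q_n=\ln\Pi_n-rn$ has drift $\Lambda'(p)-r$, which is positive by convexity. Take
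$$n=\left\lfloor\frac{\ln(K/\kappa)}{\Lambda'(p)-r}\right\rfloor.$$
With tilted probability tending to one, $Q_n=\ln(K/\kappa)+o(n)$. Also, $\ln K=p\ln(K/\kappa)+o(n)$. Writing $\tilde{\mathbb E}$ for the $p$-tilted expectation, we get
$$\mathbb E\min\{\kappa e^{Q_n},K\}=e^{n(\Lambda(p)-pr)}\,\tilde{\mathbb E}\big\{e^{-pQ_n}\min\{\kappa e^{Q_n},K\}\big\}\ge e^{n(\Lambda(p)-pr)-o(n)}.$$
This tends to infinity, so $r(K)\ge r$ for large $d$. ∎

### 3.3 Portfolio game with St. Petersburg components and costs

We return to the components (3), with $c$ fixed. First we evaluate the portfolio that is optimal without costs.

**Proposition 4.** *For the components (3), the uniform constantly rebalanced portfolio has growth rate*
$$\ln\Big(\frac{1-c}{4}\log_2d\Big)+o(1).$$

*Proof.* Let $X^{(1)},\dots,X^{(d)}$ be the returns in a round, and let $\bar X$ be their average. After rebalancing, each holding has been multiplied by the number $u$ that solves
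$$\sum_{i=1}^d(u-X^{(i)})^+=\kappa\sum_{i=1}^d(X^{(i)}-u)^+.$$
The growth rate is $\mathbb E\ln u$. The equation can be written as
$$u=\kappa\bar X+\frac cd\sum_{i=1}^d\min\{X^{(i)},u\}.$$
Hence $\kappa\le u/\bar X\le1$, and
$$\frac{u}{\bar X}\le\kappa+\frac{1}{\sqrt{\bar X}}\cdot\frac1d\sum_{i=1}^d\sqrt{X^{(i)}}.$$
Since $\mathbb E\sqrt X<\infty$ and $\mathbb EX=\infty$, the right side tends to $\kappa$ a.s. By bounded convergence, $\mathbb E\ln u=\mathbb E\ln\bar X-\ell+o(1)$. Finally, $\mathbb E\ln\bar X=\ln(\frac14\log_2d)+o(1)$ by Theorem 1 of [8]. ∎

Constant rebalancing thus multiplies the growth factor by $e^{-\ell}$. We show that the best possible multiplier is $1/(1+\ell)$, which is larger for every $c>0$. For $c=3/4$, for instance, the two values are $0.25$ and $0.419$. The case $c=0$ of the components (3) is due to Györfi and Kevei [8], [9]. We apply Propositions 1 and 2 directly to an explicit valuation, which avoids the logarithmic factors of Theorem 1.

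**Theorem 3.** *Let the components be memoryless, with $\mathbb E\ln^2X<\infty$ and*
$$\mathbb E\{X\mathbf 1_{\{X\le x\}}\}=A\ln x+O(1)\qquad(x\to\infty) \tag{24}$$
*for some $A>0$. Then, for every fixed $0\le c<1$,*
$$e^{W_d^*}=A\Big(\frac{\ln d}{1+\ell}+\ln\ln d\Big)+O(1).$$
*In particular, for the fair St. Petersburg components (3),*
$$e^{W_d^*}=\frac14\Big(\frac{\log_2d}{1+\ell}+\log_2\log_2d\Big)+O(1).$$
*Up to the $O(1)$ term, this growth factor is achieved by a band strategy whose selling level $b$ is of order $d^{\ell/(1+\ell)}$.*

*Proof.* Condition (24) gives $\mathbb P\{x<X\le2x\}\le C/x$. Summing over dyadic intervals, we get
$$\mathbb P\{X>x\}\le C_2/x\qquad\text{for all }x>0. \tag{25}$$
So (2) holds with $a=1/2$. The components (3) satisfy (24) with $A=1/(4\ln2)$.

Let $K=\eta d$, where the constant $\eta>0$ is chosen at the end. Define $q$ and $b$ by
$$\frac1q=1+\frac{\ln K}{1+\ell},\qquad b=e^{\ell/q}=\frac1\kappa K^{\ell/(1+\ell)}.$$
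For large $d$ we have $0<q<1$ and $1\le b\le K/\kappa$. Put $v(y)=yg(y)$, where
$$g(y)=\begin{cases}1,&y\le1,\\ y^{-q},&1\le y\le b,\\ \kappa,&b\le y\le K/\kappa,\\ K/y,&y\ge K/\kappa.\end{cases}$$
This is a valuation.

Let $J(x)=\int_x^\infty g(u)\,du/u$. The choice of $q$ gives
$$J(b)=\kappa(\ln K+\ell-\ell/q)+\kappa=\kappa/q.$$
Consequently,
$$J(x)=\frac{x^{-q}}{q}\quad(1\le x\le b),\qquad J(x)=\frac1q+\ln\frac1x\quad(0<x\le1). \tag{26}$$

The function $g$ is the tail function of a probability measure $\gamma$ on $[1,\infty)$. By (24), $\mathbb E\{X\mathbf 1_{\{X\le x\}}\}-A\ln^+x$ is bounded on $(0,\infty)$. Therefore
$$\begin{aligned}
\frac{\lambda\,Pv(y)}{y}=\mathbb E\{Xg(yX/\lambda)\}
&=\int\mathbb E\{X\mathbf 1_{\{X\le\lambda u/y\}}\}\,\gamma(du)\\
&=A\int\ln^+(\lambda u/y)\,\gamma(du)+O(1)\\
&=AJ(y/\lambda)+O(1),
\end{aligned} \tag{27}$$
where the bound on the error depends only on the law of $X$.

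Put $\lambda_0=A(1/q+\ln\ln d)$, and let $\lambda_0/2\le\lambda\le2\lambda_0$. Then $\ln\lambda=\ln\ln d+O(1)$ and $q\ln^2\lambda\to0$. By (26),
$$J(x)=\frac{x^{-q}}{q}+O(q\ln^2\lambda)\qquad\text{for }1/\lambda\le x\le b.$$
Moreover,
$$\frac{\lambda^q}{q}=\frac1q+\ln\lambda+O(q\ln^2\lambda)=\frac{\lambda_0}{A}+O(1).$$
Since $y^q\le1/\kappa$ on $[1,b]$, (27) shows that there is a constant $C_3$ such that, for large $d$ and all these $\lambda$,
$$\left|\frac{\lambda\,Pv(y)}{v(y)}-\lambda_0\right|\le C_3\qquad\text{for }1\le y\le b. \tag{28}$$

For the upper bound, take $\lambda=\lambda_0+C_3$. By (28), $Pv\le v$ on $[1,b]$. For $y\ge b$ we have $Pv(y)/y\le Pv(b)/b\le\kappa$ and $Pv\le K$, so $Pv\le v$ there too. For $y\le1$, (26) and (27) give
$$\frac{Pv(y)-v(y)}{y}=\frac{A\ln(1/y)+O(1)}{\lambda}.$$
Thus $\rho=O(1/\ln d)$. As $d/K$ is constant, Proposition 1 yields
$$W_d^*\le\ln\lambda_0+O(1/\ln d).$$

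For the lower bound, take $\lambda=\lambda_0-C_3$. By (28), $Pv\ge v$ on $[1,b]$. For $y\le1$ we have $Pv(y)\ge yPv(1)\ge y=v(y)$. So (11) holds.

To find a small $\sigma$, note that $v(x)^2\le f(x)v(x)\le w(x)$, where
$$w(x)=\begin{cases}x^2,&x\le K,\\ K^2\big(1+\ln(x/K)\big),&x\ge K.\end{cases}$$
By (25),
$$Pw(y)=\int_0^\infty w'(x)\,\mathbb P\{yX/\lambda>x\}\,dx\le\frac{C_2y}{\lambda}\int_0^\infty\frac{w'(x)}{x}\,dx=\frac{3C_2Ky}{\lambda}.$$
On $[0,b]$ we have $Pf\ge Pv\ge v\ge\kappa y$. Hence (13) holds with $\sigma=3C_2K/(\kappa\lambda)$. Since $N=d/2$,
$$R=\frac{\kappa\lambda}{6C_2(1+\ell)\eta}.$$
For every fixed $\eta$ we have $\lambda\sim A\ln d/(1+\ell)$. So we can choose $\eta$ small enough that $R\ge16\ln d$ for large $d$. Since $G=O(\ln\ln d)$, Proposition 2 shows that the band strategy achieves $\ln\lambda_0-O(1/\ln d)$.

The two bounds give $e^{W_d^*}=\lambda_0+O(1)$. As $1/q=\ln d/(1+\ell)+O(1)$, the theorem follows. ∎

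## References

1. Akian, M., Sulem, A. and Taksar, M. I. Dynamic optimization of long-term growth rate for a portfolio with transaction costs and logarithmic utility. *Mathematical Finance*, 11:153–188, 2001.
2. Asmussen, S. *Applied Probability and Queues.* Second edition, Springer, New York, 2003.
3. Breiman, L. Optimal gambling systems for favorable games. *Proc. Fourth Berkeley Symp. Math. Statist. Prob.*, 1:65–78, 1961.
4. Emschwiller, M., Petit, B. and Bouchaud, J.-P. Optimal multi-asset trading with linear costs: a mean-field approach. arXiv:1905.04821, 2019.
5. Feller, W. Note on the law of large numbers and "fair" games. *Ann. Math. Statist.*, 16:301–304, 1945.
6. Fernholz, E. R. *Stochastic Portfolio Theory.* Springer, New York, 2002.
7. Gittins, J. C. Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. Ser. B*, 41:148–177, 1979.
8. Györfi, L. and Kevei, P. St. Petersburg portfolio games. *Algorithmic Learning Theory (ALT 2009)*, 83–96, Springer, 2009.
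9. Györfi, L. and Kevei, P. On the rate of convergence of the St. Petersburg game. *Periodica Mathematica Hungarica*, 62:13–37, 2011.
10. Györfi, L. and Vajda, I. Growth optimal investment with transaction costs. *Algorithmic Learning Theory (ALT 2008)*, 108–122, Springer, 2008.
11. Iyengar, G. and Cover, T. M. Growth optimal investment in horse race markets with costs. *IEEE Trans. Inform. Theory*, 46:2675–2683, 2000.
12. Kallsen, J. and Muhle-Karbe, J. On using shadow prices in portfolio optimization with transaction costs. *Ann. Appl. Probab.*, 20:1341–1358, 2010.
13. Kallsen, J. and Muhle-Karbe, J. The general structure of optimal investment and consumption with small transaction costs. *Mathematical Finance*, 27:659–703, 2017.
14. Kelly, J. L. A new interpretation of information rate. *Bell System Technical Journal*, 35:917–926, 1956.
15. Liu, H. Optimal consumption and investment with transaction costs and multiple risky assets. *Journal of Finance*, 59:289–338, 2004.
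16. Marsili, M., Maslov, S. and Zhang, Y.-C. Dynamical optimization theory of a diversified portfolio. *Physica A*, 253:403–418, 1998.
17. Morita, S. and Yoshimura, J. Analytical solution of stochastic model of risk-spreading with global coupling. arXiv:1307.7903, 2013.
18. Palczewski, J. and Stettner, Ł. Growth-optimal portfolios under transaction costs. *Applicationes Mathematicae*, 35:1–31, 2008.
19. Taksar, M. I. Average optimal singular control and a related stopping problem. *Math. Oper. Res.*, 10:63–81, 1985.
20. Taksar, M., Klass, M. J. and Assaf, D. A diffusion model for optimal portfolio selection in the presence of brokerage fees. *Math. Oper. Res.*, 13:277–294, 1988.
21. Whittle, P. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 25A:287–298, 1988.
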